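# A Short Proof of the Generalization Bound for Locally Explainable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Nagarajan, Plumb and Talwalkar (2021) bound the test error of an arbitrary model in terms of how well it can be explained locally. In this paper, we give a simpler proof of their theorem. First, we replace its central argument by an ordering observation: at each source point, the $k$-th largest correlation between a training loss and its Rademacher sign is at most a fixed multiple of $1/\sqrt{k}$. One application of Cauchy–Schwarz then gives the complexity bound. Second, we deduce both of their generalization guarantees, with $\sqrt{1+\ln m}$ as the logarithmic factor. Finally, we show that this factor has the optimal order in the main theorem.

## 1 Introduction

A common way to interpret a complicated model $f$ is to approximate it near each point $z$ by a function $g_z$ from a simple class $\mathcal G_{\text{local}}$ (Ribeiro et al., 2016; Plumb et al., 2018). It is natural to ask whether a model with accurate *local explanations* of this kind must generalize. The difficulty is that an explainer $g=(g_z)_z$ may consist of infinitely many unrelated simple functions.

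Li et al. (2021) overcame this difficulty. For a sample $S$ of size $m$, their main theorem has the form

$$
\text{Test MSE}\;\le\;4\cdot\text{Train MSE}+\underbrace{2\cdot\text{Test }\mathsf{MNF}+4\cdot\text{Train }\mathsf{MNF}}_{\text{Interpretability terms}}+\underbrace{O\big(\rho_S\,\hat{\mathcal R}^*_S\,\ln m\big)}_{\text{Complexity term}},
$$

up to a confidence term. Two kinds of quantities appear.

- *Interpretability terms:* Mirrored neighborhood fidelity ($\mathsf{MNF}$) is the squared error made in predicting $f(x)$ from the explanation at a random point near $x$.
- *Complexity term:* The factor $\rho_S$ is small when the neighborhoods of the training points overlap heavily. The factor $\hat{\mathcal R}^*_S$ controls the Rademacher complexity of $\mathcal G_{\text{local}}$ on subsamples of $S$.

Nearly all the work in their proof goes into the complexity term. It changes measure, splits a weighted sample into $m$ nested, evenly weighted samples, and recombines the resulting bounds by summation by parts. We show that these steps can be omitted.

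Our contributions are the following.

1. We prove the complexity bound (Lemma 4.1) in three displayed formulas, and obtain the main theorem (Theorem 1) from it. The complete proof is in Appendix A. It cites only symmetrization, McDiarmid's inequality and the contraction lemma, on all of which the original proof also rests.
2. We recover the companion bound on the generalization of explanations (Theorem 2).
3. We show that the logarithmic factor in Theorem 1 cannot be improved, and we settle two points about how the original statement must be read (Appendix B). The proofs do not depend on this material.

## 2 Related Work

**Local explanations and generalization:** The setting, the quantities $\mathsf{MNF}$, $\rho_S$ and $\hat{\mathcal R}^*_S$, and both generalization bounds are due to Li et al. (2021). In the numbering of their arXiv version, our target is Theorem 1, stated precisely as Theorem 3, and its key step is Lemma D.1. We know of no other proof of it. We keep their route from the lemma to the theorem, with a small change to the loss. Their calculation also passes through the smaller logarithmic factor before relaxing it, so we claim no novelty for that upper bound. Our contribution is the proof of the lemma.

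**Multiplier inequalities:** Splitting weights into nested level sets is the classical way to prove multiplier inequalities (van der Vaart & Wellner, 1996, §2.9; Han & Wellner, 2019). It leads to the Lorentz $L_{2,1}$ norm of the weights, which Ledoux & Talagrand (1986) showed to be sharp for the multiplier central limit theorem. The argument of Li et al. is of this kind. Ours takes place on the other side of the classical duality between $\ell_{2,1}$ and weak $\ell_2$, although it uses neither that duality nor any multiplier inequality. Chen et al. (2026) study weighted Rademacher complexities for a different learning problem.

**Learning theory:** Generalization bounds through Rademacher complexity are standard (Bartlett & Mendelson, 2002; Shalev-Shwartz & Ben-David, 2014). So is the device of linearizing a supremum by choosing a maximizer. Closest to our use of it is the result of Feldman & Vondrák (2015, Appendix A) that unnormalized Rademacher complexity, as a function of the subsample, is a maximum of additive set functions. The correlations in our proof are the coefficients of such an additive function.

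## 3 Mirrored Neighborhood Fidelity

We work in the setting of Li et al. (2021). Let $D$ be a distribution on $\mathcal X\times[-B,B]$, and let $\mathcal F$ and $\mathcal G_{\text{local}}$ be classes of functions $\mathcal X\to[-B,B]$. An *explainer* $g$ assigns a function $g_z\in\mathcal G_{\text{local}}$ to each *source point* $z\in\mathcal X$. Let $\mathcal G$ be any nonempty class of explainers.

Each $x\in\mathcal X$ has a neighborhood distribution $N_x$ on $\mathcal X$, chosen independently of the sample. It has density $p_x$ with respect to a fixed $\sigma$-finite measure $dz$. As usual, all functions, and the suprema over classes in uniform convergence bounds, are assumed measurable.

**Definition 3.1 (Mirrored neighborhood fidelity).** For $f\in\mathcal F$ and $g\in\mathcal G$, let

$$
\mathsf{MNF}(f,g,x):=\mathbb E_{z\sim N_x}\big[(f(x)-g_z(x))^2\big],\qquad \mathsf{MNF}(f,g):=\mathbb E_{x\sim D}\big[\mathsf{MNF}(f,g,x)\big].
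$$

Throughout, $S=((x_i,y_i))_{i=1}^m$ is the sample, $\sigma$ is uniform on $\{-1,1\}^m$, and $H_m:=\sum_{k=1}^m 1/k\le 1+\ln m$.

## 4 Generalization of Model Performance

We first recall the two quantities that make up the complexity term. We then state the key lemma and the main result.

**Definition 4.1.** The *disjointedness factor* of $S$ is

$$
\rho_S:=\int_{\mathcal X}\sqrt{\frac1m\sum_{i=1}^m p_{x_i}(z)^2}\;dz .
$$

With $T$ ranging over the nonempty subsets of $\{1,\dots,m\}$, let

$$
\hat{\mathcal R}_T:=\mathbb E_\sigma\sup_{h\in\mathcal G_{\text{local}}}\frac1{|T|}\sum_{i\in T}\sigma_i h(x_i),\qquad
\hat{\mathcal R}^*_S:=\max_T\sqrt{\frac{|T|}{m}}\;\hat{\mathcal R}_T .
$$

**Key step: the Rademacher complexity of $\mathcal G$.** Given a loss $L$, an explainer incurs the loss $\ell_g(x,y):=\mathbb E_{z\sim N_x}[L(g_z(x),y)]$ on the example $(x,y)$.

**Lemma 4.1** (proved in Appendix A). *Suppose that $L(\cdot,y)$ is $c$-Lipschitz on $[-B,B]$ for every $y$. Then, for every sample $S$,*

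$$
\hat{\mathcal R}_S(L\circ\mathcal G):=\mathbb E_\sigma\sup_{g\in\mathcal G}\frac1m\sum_{i=1}^m\sigma_i\,\ell_g(x_i,y_i)\;\le\;c\,\rho_S\,\hat{\mathcal R}^*_S\sqrt{H_m}.
$$

**Understanding the lemma.** Let the explainer depend on $\sigma$ in any way. At a source point $z$, consider how strongly the loss of $g_z$ on each example correlates with the sign of that example. Since $g_z$ is a single member of $\mathcal G_{\text{local}}$, any $k$ of these correlations average at most $c\hat{\mathcal R}^*_S\sqrt{m/k}$. The $k$-th largest therefore obeys the same bound. Cauchy–Schwarz against the densities $p_{x_i}(z)$ produces both $\sqrt{H_m}$ and the integrand of $\rho_S$.

**Main result.** The lemma yields the theorem of Li et al. in the following form.

**Theorem 1** (proved in Appendix A). *Let $0<\delta<1$. With probability at least $1-\delta$ over $S\sim D^m$, every $f\in\mathcal F$ and every $g\in\mathcal G$ satisfy*

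$$
\begin{aligned}
\mathbb E_{(x,y)\sim D}\big[(f(x)-y)^2\big]\le{}&\frac4m\sum_{i=1}^m(f(x_i)-y_i)^2+2\,\mathsf{MNF}(f,g)+\frac4m\sum_{i=1}^m\mathsf{MNF}(f,g,x_i)\\
&+16B\,\rho_S\,\hat{\mathcal R}^*_S\sqrt{H_m}+8B^2\sqrt{\frac{\ln(1/\delta)}{m}} .
\end{aligned}
$$

**Takeaway.** The hypotheses, the uniformity in $f$ and $g$, and the constants $4,2,4,16$ are those of the precise statement of Li et al. Their factor $1+\ln m$ is at least our $\sqrt{H_m}$. Both proofs of the lemma use a sorting, contraction and Cauchy–Schwarz. Sorting the correlations, where the original sorts the weights, removes the other steps:

- the auxiliary distribution and its importance weights;
- the exchange of a supremum with the integral over source points;
- the telescoping decomposition into $m$ weighted datasets;
- the summation by parts and the estimate of consecutive square roots.

**Caveats.** Two details of the original statement need care.

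First, Li et al. say that they ignore $\ln(1/\delta)$ factors, and they print the confidence term as $2\sqrt{\ln(1/\delta)/m}$. When the squared loss lies in $[0,1]$, that is, when $B\le 1/2$, Theorem 1 implies their inequality exactly as printed. For large $B$ the printed inequality fails, and a factor of order $B^2$ is required (Appendix B.1).

Second, the informal version in their main text writes the ordinary Rademacher complexity of $\mathcal G_{\text{local}}$ in place of $\hat{\mathcal R}^*_S$. Their precise statement and their proof use $\hat{\mathcal R}^*_S$, as we do. Read literally for arbitrary classes, the informal version is false (Appendix B.2).

## 5 Generalization of Explanations

The same lemma applies when $f$ is fixed in advance and the sample is used only to learn the explainer.

**Theorem 2** (proved in Appendix A). *Fix $f\in\mathcal F$ and $0<\delta<1$. With probability at least $1-\delta$ over $S\sim D^m$, every $g\in\mathcal G$ satisfies*

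$$
\mathsf{MNF}(f,g)\le\frac1m\sum_{i=1}^m\mathsf{MNF}(f,g,x_i)+8B\,\rho_S\,\hat{\mathcal R}^*_S\sqrt{H_m}+4B^2\sqrt{\frac{2\ln(1/\delta)}{m}} .
$$

This recovers the second bound of Li et al., up to the coefficient of the confidence term, which must again depend on $B$.

## 6 Conclusion and Future Work

The link between local explainability and generalization rests on a simple fact: the $k$-th largest number in a list is at most the average of the $k$ largest. The factor $\sqrt{H_m}$ that results has the right order (Appendix B.3). Our example showing this uses an artificial local class and artificial neighborhoods. It would be useful to determine the sharp bound for the classes and neighborhoods used in practice.

## A Proofs

We use two textbook tools: the contraction lemma and the Rademacher generalization bound. They are stated as Facts A.1 and A.2 at the end of this appendix.

**Proof of Lemma 4.1.** For each of the $2^m$ sign vectors $\sigma$, choose any explainer $g^\sigma\in\mathcal G$, and define the correlations $a_i(z):=\mathbb E_\sigma[\sigma_i L(g^\sigma_z(x_i),y_i)]$. By linearity,

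$$
\mathbb E_\sigma\,\frac1m\sum_{i=1}^m\sigma_i\,\ell_{g^\sigma}(x_i,y_i)=\int_{\mathcal X}\frac1m\sum_{i=1}^m p_{x_i}(z)\,a_i(z)\,dz. \tag{1}
$$

The supremum of the left side over all choices $(g^\sigma)_\sigma$ is $\hat{\mathcal R}_S(L\circ\mathcal G)$, so it suffices to bound the right side.

Fix $z$, and number the examples so that $a_1(z)\ge\dots\ge a_m(z)$. For every $k$,

$$
a_k(z)\le\frac1k\sum_{i=1}^k a_i(z)\le\mathbb E_\sigma\sup_{h\in\mathcal G_{\text{local}}}\frac1k\sum_{i=1}^k\sigma_iL(h(x_i),y_i)\le c\,\hat{\mathcal R}_{\{1,\dots,k\}}\le c\,\hat{\mathcal R}^*_S\sqrt{\frac mk}.
$$

The four steps use, in turn, the ordering, the membership $g_z^\sigma\in\mathcal G_{\text{local}}$, Fact A.1, and the definition of $\hat{\mathcal R}^*_S$. The densities and $\hat{\mathcal R}^*_S$ are nonnegative, so Cauchy–Schwarz gives

$$
\frac1m\sum_{k=1}^m p_{x_k}(z)\,a_k(z)\le c\,\hat{\mathcal R}^*_S\sum_{k=1}^m\frac{p_{x_k}(z)}{\sqrt m}\cdot\frac1{\sqrt k}\le c\,\hat{\mathcal R}^*_S\sqrt{H_m}\,\sqrt{\frac1m\sum_{k=1}^m p_{x_k}(z)^2}.
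$$

The two outer expressions do not depend on the numbering. Integrating them over $z$ bounds (1) by $c\,\rho_S\,\hat{\mathcal R}^*_S\sqrt{H_m}$. ∎

**Proof of Theorem 1.** Take $L(u,y):=\min\{2(u-y)^2,\,4B^2\}$. The cap serves only to reduce the constant in the confidence term. For $u,y\in[-B,B]$, this loss lies in $[0,4B^2]$ and is $8B$-Lipschitz in $u$. By Fact A.2 and Lemma 4.1, with probability at least $1-\delta$, every $g\in\mathcal G$ satisfies

$$
\mathbb E_D[\ell_g(x,y)]\le\frac1m\sum_{i=1}^m\ell_g(x_i,y_i)+16B\,\rho_S\,\hat{\mathcal R}^*_S\sqrt{H_m}+8B^2\sqrt{\frac{\ln(1/\delta)}m}. \tag{2}
$$

Since $(a+b)^2\le2a^2+2b^2$ and $(f(x)-y)^2\le4B^2$, all $f,g,x,y$ satisfy

$$
\begin{aligned}
(f(x)-y)^2&\le2\,\mathsf{MNF}(f,g,x)+\ell_g(x,y),\\
\ell_g(x,y)&\le4\,\mathsf{MNF}(f,g,x)+4(f(x)-y)^2 .
\end{aligned}
$$

Indeed, both hold for each source point $z$ before averaging over $z\sim N_x$. Average the first inequality over $D$, apply (2), and use the second inequality at each training example. ∎

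**Proof of Theorem 2.** Give each $x$ the label $f(x)$. As $f$ is fixed, the relabeled examples are i.i.d. Take $L(u,y):=(u-y)^2$, so that $\ell_g(x,f(x))=\mathsf{MNF}(f,g,x)$. Now apply Fact A.2 with $M=4B^2$ and Lemma 4.1 with $c=4B$. ∎

We close with the two standard tools.

**Fact A.1 (Contraction;** Shalev-Shwartz & Ben-David, 2014, Lemma 26.9**).** *If $V\subseteq[-B,B]^k$ is nonempty and $\phi_1,\dots,\phi_k$ are $c$-Lipschitz on $[-B,B]$, then*

$$
\mathbb E_\sigma\sup_{v\in V}\sum_{i=1}^k\sigma_i\phi_i(v_i)\le c\;\mathbb E_\sigma\sup_{v\in V}\sum_{i=1}^k\sigma_iv_i .
$$

**Fact A.2 (Rademacher bound).** *Let $\mathcal L$ be a class of functions with values in $[0,M]$, and let $\hat{\mathcal R}_S(\mathcal L):=\mathbb E_\sigma\sup_{\ell\in\mathcal L}\frac1m\sum_i\sigma_i\ell(x_i,y_i)$. With probability at least $1-\delta$ over $S\sim D^m$,*

$$
\Phi(S):=\sup_{\ell\in\mathcal L}\Big(\mathbb E_D[\ell]-\frac1m\sum_{i=1}^m\ell(x_i,y_i)\Big)\le2\hat{\mathcal R}_S(\mathcal L)+M\sqrt{\frac{2\ln(1/\delta)}m}.
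$$

*Proof.* The constant in the last term varies between textbooks, so we verify this one. Let $F(S):=\Phi(S)-2\hat{\mathcal R}_S(\mathcal L)$. The symmetrization lemma (Shalev-Shwartz & Ben-David, 2014, Lemma 26.2) states that $\mathbb EF\le0$. The inequality of McDiarmid (1989) states that if replacing one example changes $F$ by at most $d$, then $F\le\mathbb EF+d\sqrt{m\ln(1/\delta)/2}$ with probability at least $1-\delta$.

It remains to check that $d=2M/m$ is valid. Replacing example $i$ changes $\Phi$ by at most $M/m$. Let $Q$ be the expression defining $\hat{\mathcal R}_S(\mathcal L)$ with its $i$-th summand deleted. Jensen's inequality in $\sigma_i$ gives $\hat{\mathcal R}_S(\mathcal L)\ge Q$. The bound $\sigma_i\ell\le M\,\mathbf 1[\sigma_i=1]$ gives $\hat{\mathcal R}_S(\mathcal L)\le Q+M/(2m)$. As $Q$ does not involve example $i$, the term $2\hat{\mathcal R}_S(\mathcal L)$ also changes by at most $M/m$. ∎

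## B More on the Confidence and Complexity Terms

The following examples show that three features of Theorem 1 are forced. Throughout, $\delta=1/4$. We write $\Delta(f,g)$ for the test error of $f$ minus the first three terms on the right side of Theorem 1.

### B.1 The confidence term must scale with $B^2$

Let $\mathcal F=\mathcal G_{\text{local}}=\{0\}$. Let $y=B$ with probability $1/(2m)$, and $y=0$ otherwise. With probability at least $1/2$, all training labels vanish. In that case $\Delta=B^2/(2m)$, while the complexity term is zero. For fixed $m$, the confidence term must therefore grow like $B^2$.

### B.2 The maximum over subsamples is needed

**Fact B.1.** *For every $m$ there is an instance with $B=1$ in which, with probability at least $1/2$,*

$$
\sup_{f,g}\Delta(f,g)\ge\tfrac12m^{-1/3}\qquad\text{and}\qquad\rho_S\,\hat{\mathcal R}_{\{1,\dots,m\}}\le5m^{-1/2}.
$$

Hence $\hat{\mathcal R}^*_S$ cannot be replaced by the ordinary complexity $\hat{\mathcal R}_{\{1,\dots,m\}}$, even at the cost of logarithmic factors.

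*Proof.* Let $\mathcal X=\{0,1,\dots,2m\}$ with counting measure, and let $N_x$ be the point mass at $x$. With probability $m^{-1/3}$ draw $x$ uniformly from the nonzero points, and otherwise put $x=0$. Let $y=h(x):=\mathbf 1[x\ne0]$ and $\mathcal G_{\text{local}}=\{0,h\}$. Let $\mathcal F$ contain all functions into $[-1,1]$, and let $\mathcal G$ contain all explainers.

Given $S$, let $f$ equal $h$ on the sample and $0$ elsewhere, and put $g_z=f(z)h$. The training error and both $\mathsf{MNF}$ terms vanish. At least half of the nonzero points are unseen, so $\Delta(f,g)\ge m^{-1/3}/2$.

Let $n_z$ count the occurrences of $z$ in the sample, and put $K=m-n_0$. Then

$$
\rho_S=\sum_z\sqrt{n_z/m}\le1+\frac K{\sqrt m},\qquad \hat{\mathcal R}_{\{1,\dots,m\}}\le\frac1m\,\mathbb E_\sigma\Big|\sum_{i:\,x_i\ne0}\sigma_i\Big|\le\frac{\sqrt K}m .
$$

By Markov's inequality, $K\le2m^{2/3}$ with probability at least $1/2$. On that event the product is at most $3\sqrt2\,m^{-1/2}$. ∎

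### B.3 The factor $\sqrt{H_m}$ is needed

**Fact B.2.** *For every $m$ there is an instance with $B=1$ in which, with probability at least $1/2$,*

$$
\sup_{f,g}\Delta(f,g)\ge\frac{H_m-3}{2\sqrt m}\qquad\text{and}\qquad\rho_S\,\hat{\mathcal R}^*_S\le2\sqrt{\frac{H_m}m}.
$$

Hence Theorem 1 becomes false if $\sqrt{H_m}$ is replaced by any factor that is $o(\sqrt{\ln m})$. The example is built from $k^{-1/2}$, the usual sequence separating $\ell_2$ from weak $\ell_2$.

*Proof.* Let $\mathcal X=\mathbb Z_m\times[0,1]$, viewed as $m$ cells that each carry Lebesgue measure. Let $x$ be uniform on $\mathcal X$, and let $y=1$. Write $k(x,z)\in\{1,\dots,m\}$ for the difference of the cell indices of $x$ and $z$ modulo $m$, and set

$$
p_x(z)=\frac{k(x,z)^{-1/2}}s,\qquad s:=\sum_{k=1}^mk^{-1/2}\in[\sqrt m,\,2\sqrt m].
$$

Let $\mathcal G_{\text{local}}$ consist of the nonnegative, finitely supported functions whose $k$-th largest value, counted with multiplicity, is at most $k^{-1/2}$ for every $k$. Let $\mathcal F$ and $\mathcal G$ again be unrestricted.

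The sample points are almost surely distinct. Therefore $|T|\,\hat{\mathcal R}_T\le\sum_{k\le|T|}k^{-1/2}\le2\sqrt{|T|}$, and so $\hat{\mathcal R}^*_S\le2/\sqrt m$. The space $\mathcal X$ has measure $m$ and $\int p_x^2\,dz=H_m/s^2$, so Cauchy–Schwarz gives $\rho_S^2\le mH_m/s^2\le H_m$. This proves the second inequality.

Form a set $A$ by taking one sample point from each occupied cell. The expected number of empty cells is at most $m/e$. By Markov's inequality, $|A|\ge m/4$ with probability at least $1-4/(3e)>1/2$.

Put $g_z(x)=k(x,z)^{-1/2}\,\mathbf 1[x\in A]$, which defines a member of $\mathcal G_{\text{local}}$ for every $z$. Let $f=1/2$ on the sample and $f=-1$ elsewhere. The test error is $4$, the training error is $1/4$, and $\mathsf{MNF}(f,g)=1$. Expanding $(1/2-g_z(x_i))^2$ gives

$$
\frac1m\sum_{i=1}^m\mathsf{MNF}(f,g,x_i)=\frac14-\frac{|A|}{ms}\sum_{k=1}^m\big(k^{-1}-k^{-3/2}\big).
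$$

Since $\sum_kk^{-3/2}<3$, on the event $|A|\ge m/4$ we obtain

$$
\Delta(f,g)=\frac{4|A|}{ms}\sum_{k=1}^m\big(k^{-1}-k^{-3/2}\big)\ge\frac{H_m-3}{2\sqrt m}.\qquad∎
$$
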